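# Loss of mass in the Hamiltonian limit of splitting schemes for Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin dynamics samples the canonical measure whatever the friction. We ask whether its splitting discretizations at least keep a finite temperature when the friction tends to zero at a fixed timestep, and show that they need not. We consider unit masses and a family of analytic potentials on the two-dimensional torus which have the symmetries of the square and are maximal along two crossing lines. For almost every potential in this family, the invariant measure of every bounded set tends to zero with the friction. This holds at every temperature, for every timestep below the linear stability threshold, and for all the standard first- and second-order splittings. From any initial law with a density, the mass escapes on the time scale of the inverse friction. The proof rests on a structure theorem for the Sobolev first integrals of the Verlet method, obtained from Arnold's mechanism of instability.

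*Keywords:* Langevin dynamics; Splitting schemes; Invariant measure; Small friction; Arnold diffusion; First integrals.

## 1. Introduction

Thermodynamic properties of a molecular system are obtained by averaging observables over its phase space. For unit masses the energy is $H(q,p)=V(q)+|p|^2/2$, and the relevant measure at inverse temperature $\beta$ is $\mu=Z^{-1}\mathrm e^{-\beta H}\,dq\,dp$. It is commonly sampled with Langevin dynamics,
$$
dq_t=p_t\,dt,\qquad dp_t=-\nabla V(q_t)\,dt-\gamma p_t\,dt+\sqrt{2\gamma/\beta}\,dW_t, \tag{1.1}
$$
which preserves $\mu$ for every friction $\gamma>0$. Small frictions are chosen when the thermostat should disturb the Hamiltonian motion as little as possible.

In computations, (1.1) is replaced by a splitting scheme with timestep $\Delta t$ (see Bou-Rabee & Owhadi, 2010; Leimkuhler & Matthews, 2013), which has its own invariant measure $\mu_{\gamma,\Delta t}$. For positions on a torus, Leimkuhler, Matthews & Stoltz (2016) established expansions of the form
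$$
\int\psi\,d\mu_{\gamma,\Delta t}=\int\psi\,d\mu+\Delta t^{m}\int\psi f_{m,\gamma}\,d\mu+\text{remainder},\qquad m=1,2. \tag{1.2}
$$
They also proved that several schemes have an accurate limit as $\gamma\to+\infty$ at fixed timestep. In the opposite, Hamiltonian limit $\gamma\to0$, they found the limit of $f_{1,\gamma}$ and left the behavior of the remainder open. Later quantitative bias estimates, such as those of Camrud *et al.* (2023), have constants which blow up as $\gamma\to0$. The recent negative results of Bou-Rabee (2026) concern the speed at which a scheme approaches its own invariant measure.

This article asks a question which comes before that of accuracy: *does $\mu_{\gamma,\Delta t}$ have a Hamiltonian limit at all, even along a subsequence?*

There are good reasons to expect one. Adding balanced noise and damping to a conservative system normally produces a tight family of stationary measures, whose limit selects an invariant measure of that system (see Freidlin & Wentzell, 2012; Mattingly & Pardoux, 2014). At $\gamma=0$ the schemes are symplectic, and for analytic potentials they nearly conserve the energy over exponentially long times (Benettin & Giorgilli, 1994). Individual orbits may drift by the mechanism of Arnold (1964), but constructions of such orbits do not show that they carry any mass. Transport along resonances under weak noise has been discussed in the physics literature (Tennyson, 1982).

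We show that the answer can be negative in the strongest sense. For suitable analytic potentials with two degrees of freedom, *all* the mass goes to infinite momentum, however small the timestep. The potentials are typical within a special family, described in Section 2.2. Our argument gives no rate in $\gamma$, and it does not identify the limit of the marginal in the positions.

### Summary of the results and organization of the paper

The results on Langevin schemes are stated in Section 2, and those on the deterministic Verlet method in Section 3. All proofs are gathered in Section 4. For almost every potential of the family and every stable timestep, we prove the following.

- The invariant measures lose all their mass as $\gamma\to0$, so that the kinetic temperature diverges (Theorem 1).
- For initial laws with a density, the loss occurs over times of order $1/\gamma$ (Theorem 2).
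- Every first integral of the Verlet method in $H^1$ vanishes on a periodic family of stable manifolds (Proposition 5), and is a sum of first integrals with bounded supports (Theorem 6).

Several ingredients have antecedents. First integrals and eigenfunctions in $H^1$ govern the large-drift limits of Berestycki *et al.* (2005) and Constantin *et al.* (2008), and Proposition 3 is a kinetic, discrete-time version of that principle. Heteroclinic orbits are obtained by minimization as in Bessi (1996); see also Slijepčević (2016). To isolate the minimizers we adapt the convexity argument of Bernard & Contreras (2008) and Bernard (2010). The counting of sign changes is familiar for twist maps (Angenent, 1988). The steps which appear to be new are the propagation of Sobolev traces along heteroclinic connections and the resulting localization of first integrals.

## 2. Loss of mass in the Hamiltonian limit

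We set $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathcal E=\mathbb T^2\times\mathbb R^2$. Function spaces and densities refer to the Lebesgue measure, and $\|\cdot\|$ is the norm of $L^2(\mathcal E)$. A timestep is called *stable* if
$$
\Delta t^2\sup_q|\nabla^2V(q)|<4, \tag{2.1}
$$
where $|\cdot|$ is the operator norm.

### 2.1 Splitting schemes

The elementary steps of duration $s$ are the drift $q\mapsto q+sp$, the kick $p\mapsto p-s\nabla V(q)$, and the exact Ornstein–Uhlenbeck step on the momenta. A *splitting scheme* is any of the following, all listed in Section 2.2 of Leimkuhler *et al.* (2016): the six Lie–Trotter compositions, the six Strang compositions (among them BAOAB and OBABO), and the four Geometric Langevin Algorithms. Since the force is bounded, $|p|^2$ is a Lyapunov function and an invariant probability measure exists. We denote any such measure by $\mu_{\gamma,\Delta t}$.

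As in the TU lemma of that work, we permute the steps cyclically. Let kernels act on measures from the right, in chronological order. The kernel of each scheme factorizes into two groups of elementary steps as $K_1K_2$, with
$$
K_2K_1=P:=\Phi\,O. \tag{2.2}
$$
Here $\Phi$ is one of the two symplectic Euler maps or one of the two Verlet maps, and $O$ is the step
$$
p\mapsto\alpha p+(1-\alpha)c_\gamma(q)+\sqrt\sigma\,G,\qquad \alpha=\mathrm e^{-\gamma\Delta t},\qquad\sigma=\frac{1-\alpha^2}{\beta},
$$
with $G$ a standard Gaussian vector. The shift $c_\gamma$ vanishes except for the two Strang schemes whose cycle has a kick between two Ornstein–Uhlenbeck half steps. For these, $c_\gamma=-\Delta t\sqrt\alpha\,(1+\sqrt\alpha)^{-1}\nabla V$. We write $c_0=\lim_{\gamma\to0}c_\gamma$.

### 2.2 Potentials with crossing ridges

Write $q=(x,y)$, $X=\sin^2(x/2)$ and $Y=\sin^2(y/2)$. Fix weights $\varepsilon_{ij}>0$, for $1\le i\le j$, such that $\sum2^{i+j}\varepsilon_{ij}<\infty$. We consider the real-analytic potentials
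$$
V_\zeta(x,y)=-\sum_{1\le i\le j}\varepsilon_{ij}\,\zeta_{ij}\,\big(X^iY^j+X^jY^i\big),\qquad\zeta_{ij}\in[1,2]. \tag{2.3}
$$
"Almost every $\zeta$" refers to independent uniform coefficients. Each potential has a single well, centered at $(\pi,\pi)$, and is maximal on the *ridges* $x=0$ and $y=0$. When $\varepsilon_{11}$ dominates the other weights, $V_\zeta$ is close to a multiple of $-(1-\cos x)(1-\cos y)$.

### 2.3 Escape to infinite momentum

**Theorem 1.** *For almost every $\zeta$, the following holds for the potential $V_\zeta$. For every stable timestep, every $\beta>0$, every splitting scheme and every $R>0$,*
$$
\lim_{\gamma\to0}\mu_{\gamma,\Delta t}\big(|p|\le R\big)=0.
$$
*In particular $\int|p|^2\,d\mu_{\gamma,\Delta t}\to+\infty$, and $\mu_{\gamma,\Delta t}$ has no weak limit point among probability measures.*

Examples in any higher dimension follow by adding uncoupled degrees of freedom.

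**Remark.** The divergence is invisible in the leading term of (1.2). Write the generator of (1.1) as $\mathcal L_\gamma=\mathcal L_0+\gamma C$, with adjoints taken in $L^2(\mu)$. Up to a fixed function, each leading correction computed by Leimkuhler *et al.* (2016) is the mean-zero solution of an equation $\mathcal L_\gamma^*f=\mathcal L_0g$, with $g$ independent of $\gamma$. Then $\mathcal L^*_\gamma(f+g)=\gamma Cg$. The inverse of $\mathcal L_\gamma^*$ on mean-zero functions has norm $O(1/\gamma)$ (Hairer & Pavliotis, 2008), so $f$ stays bounded in $L^2(\mu)$. In the setting of Theorem 1, the remainder in (1.2) for $\psi=|p|^2$ therefore tends to $+\infty$.

The next result shows that the escape takes place on the relaxation time scale of the thermostat.

**Theorem 2.** *In the setting of Theorem 1, let $(q^j,p^j)_{j\ge0}$ be the numerical trajectory started from a fixed law with a density. With $n=\lceil t/(\gamma\Delta t)\rceil$,*
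$$
\lim_{t\to+\infty}\ \sup_{R>0}\ \limsup_{\gamma\to0}\ \frac1n\sum_{j=0}^{n-1}\mathbb P\big(|p^j|\le R\big)=0.
$$

For the exact dynamics started from $\mu$, the corresponding supremum over $R$ equals $1$ for every $t$.

### 2.4 Limit points of the numerical measures

A *first integral* is a function $\rho\in H^1(\mathcal E)$ such that $\rho\circ\Phi=\rho$. To treat both theorems at once, we let the chain restart with probability $\eta$ at each step. Invariant measures correspond to $\eta=0$.

**Proposition 3.** *Let $V$ be any smooth potential on $\mathbb T^2$, and let $\Delta t$ be stable. Along a sequence $\gamma\to0$, let $\eta=\eta_\gamma\ge0$ satisfy $\eta/(1-\alpha)\to\lambda\in[0,1]$, and let the probability densities $\rho^0_\gamma$ converge to $\rho^0$ in $L^2$. Suppose that the probability measures $\rho_\gamma$ satisfy*
$$
\rho_\gamma=(1-\eta)\,\rho_\gamma P+\eta\,\rho^0_\gamma O. \tag{2.4}
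$$
*Then they have densities, and $\limsup\|\rho_\gamma\|$ is bounded in terms of $V,\Delta t,\beta$ and $\|\rho^0\|$ only. Every weak limit point $\rho$ in $L^2$ is a first integral, and*
$$
\int\Big(\beta^{-1}\nabla_p\rho+(p-c_0)\rho\Big)\cdot\nabla_p\varphi+\lambda\int(\rho-\rho^0)\varphi=0 \tag{2.5}
$$
*for every compactly supported first integral $\varphi$.*

Equation (2.5) can only be tested against first integrals, so ordinary cutoff functions are unavailable. Section 3 provides a substitute.

## 3. First integrals of the Verlet method

### 3.1 Ridges and their stable manifolds

Set $U=-\Delta t^2V_\zeta\ge0$. For all four maps $\Phi$, the successive points $q_n=(x_n,y_n)$ at which the force is evaluated satisfy
$$
\mathrm D^2q_n:=q_{n+1}-2q_n+q_{n-1}=\nabla U(q_n). \tag{3.1}
$$
We use $z=(q_0,q_1)$ as coordinates on $\mathcal E$, and lift them to $\mathbb R^4$ when convenient. This change of variables is bi-Lipschitz, has constant Jacobian, and turns $\Phi$ into $T(q_0,q_1)=(q_1,q_2)$. We write
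$$
u_n=x_{n+1}-x_n,\qquad v_n=y_{n+1}-y_n.
$$

By *symmetries* we mean the maps generated by the reflections $x\mapsto-x$ and $y\mapsto-y$, the exchange of $x$ and $y$, and the *changes of frame* $q_n\mapsto q_n+2\pi(m+nm')$ with $m,m'\in\mathbb Z^2$. They map orbits to orbits and preserve the class of first integrals.

For $\omega\notin2\pi\mathbb Z$, the ridge $x=0$ carries the free motions $y_n=y_0+n\omega$. Let $W^s(\omega)$ be the set of points $z$ for which, as $n\to+\infty$, $x_n$ converges to a multiple of $2\pi$ and $v_n\to\omega$. Define $W^u(\omega)$ in the same way with $n\to-\infty$. Finally, let $\mathcal W$ be the union of all the $W^s(\omega)$ and of their images under the symmetries. This is a countable union of hypersurfaces, periodic in both momenta.

### 3.2 Heteroclinic connections

For the exact Hamiltonian flow, conservation of energy forbids connections between free motions of different speeds. The numerical flow behaves differently.

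**Proposition 4.** *Almost every $\zeta$ has the following property. For every $\Delta t>0$, each $\omega\in(0,2\pi)$ has a neighborhood $J$ such that $W^u(\omega^-)\cap W^s(\omega^+)\ne\emptyset$ for all $\omega^-,\omega^+\in J$.*

This is the only use of randomness in $\zeta$. The intersections need not be transversal, so no estimate of their splitting is required.

### 3.3 Structure of the first integrals

We denote by $\mathcal H^s$ the $s$-dimensional Hausdorff measure.

**Proposition 5.** *If $\zeta$ has the property of Proposition 4, then every first integral vanishes $\mathcal H^3$-almost everywhere on $\mathcal W$.*

In particular, the method conserves no modified energy $\widetilde H\in H^1_{\rm loc}$ which tends to $+\infty$ with $|p|$. Otherwise $(E-\widetilde H)_+$ would vanish on $\mathcal W$ for every $E$.

**Theorem 6.** *Let $\zeta$ have the property of Proposition 4, and let $\Delta t$ be stable. There are disjoint, bounded, invariant Borel sets $\mathcal X_0,\mathcal X_1,\dots\subset\mathcal E$ such that every first integral $\rho$ satisfies*
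$$
\rho=\sum_{j\ge0}\rho\mathbf 1_{\mathcal X_j}\ \text{ a.e.},\qquad\rho\mathbf 1_{\mathcal X_j}\in H^1(\mathcal E),\qquad\nabla(\rho\mathbf 1_{\mathcal X_j})=\mathbf 1_{\mathcal X_j}\nabla\rho.
$$

## 4. Proofs of the results

From now on, $c$ and $C$ denote positive constants which may change from line to line. By (2.3),
$$
cXY\le U\le CXY,\qquad\partial_xU=a(q)\sin x\quad\text{with}\quad cY\le a\le CY, \tag{4.1}
$$
and symmetrically for $\partial_yU$. We write $X_n,Y_n$ for the values of $X,Y$ at $q_n$.

### 4.1 Some useful results

#### 4.1.1 Sobolev functions

A function $\rho\in H^1_{\rm loc}(\mathbb R^4)$ is identified with its precise representative. We use the following standard facts (see Evans & Gariepy, 1992, for the fine properties).

- **(S1)** $\mathcal H^3$-almost every point is a Lebesgue point. The values at these points give the trace on any $C^1$ hypersurface, and the trace is locally in $H^{1/2}$.
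- **(S2)** The function is locally absolutely continuous on almost every line parallel to a coordinate axis. Conversely, an $L^2$ function with this property and with derivatives in $L^2$ belongs to $H^1$. Almost every such line misses a given $\mathcal H^3$-null set.
- **(S3)** For $\mathcal H^2$-almost every $z$, we have $r^{-2}\int_{B(z,r)}|\nabla\rho|^2\to0$ as $r\to0$.

Diffeomorphisms preserve Lebesgue points, so a first integral satisfies $\rho\circ T=\rho$ at $\mathcal H^3$-almost every point.

#### 4.1.2 Stable manifolds

Let $J$ be a compact interval disjoint from $2\pi\mathbb Z$. The points $((0,\theta),(0,\theta+\omega))$, with $\theta\in\mathbb T$ and $\omega\in J$, form an invariant annulus. On it, $T$ acts by $(\theta,\omega)\mapsto(\theta+\omega,\omega)$, so tangent vectors grow at most linearly.

The linearization in the variables $(x_n,x_n-x_{n-1})$ decouples from the tangential one. It is given by the unimodular matrices
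$$
\begin{pmatrix}1+a_n&1\\a_n&1\end{pmatrix},\qquad a_n=a(0,\theta+n\omega)\ge0.
$$
Since $a_n+a_{n+1}\ge c$, the product of two consecutive matrices has uniformly positive entries. The annulus is therefore normally hyperbolic to every order.

We apply the stable manifold and stable fibration theorems (Fenichel, 1974, 1977; Hirsch *et al.*, 1977) on a slightly larger annulus. They provide a $C^2$ embedding $\Sigma:[-1,1]\times\mathbb T\times J\to\mathcal E$, whose curves $r\mapsto\Sigma(r,\theta,\omega)$ are the local strong stable fibers, such that
$$
W^s(\omega)=\bigcup_{n\ge0}T^{-n}\Sigma\big((-1,1)\times\mathbb T\times\{\omega\}\big).
$$
Moreover, for large $n$,
$$
T^n\Sigma(r,\theta,\omega)=\Sigma\big(g_n(r,\theta,\omega),\theta+n\omega,\omega\big), \tag{4.2}
$$
where $g_n\to0$ uniformly and exponentially. Since the maps between fibers are $C^2$, summing the variations of their logarithmic derivatives gives the usual distortion bound
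$$
C^{-1}\le\partial_rg_n(r,\theta,\omega)/\partial_rg_n(r',\theta,\omega)\le C.
$$
Time reversal gives the same statements for $W^u$.

The fixed points $q_n\equiv(0,\theta)$ with $\theta\notin2\pi\mathbb Z$ have one stable eigenvalue, one unstable eigenvalue, and the double eigenvalue $1$. By the stable manifold theorem with parameters, the points converging exponentially to such a fixed point form a curve which depends smoothly on $\theta$. These curves fill a countable union $\mathcal Z_0$ of two-dimensional surfaces.

Let $\mathcal Z$ be the union of the images, under the symmetries and the powers of $T$, of $\mathcal Z_0$ and of the five planes
$$
\begin{gathered}
\{x_0=x_1=0\},\qquad\{x_0=x_1=\pi\},\qquad\{x_0=y_0,\ x_1=y_1\},\\
\{x_0=x_1,\ y_0=0\},\qquad\{x_0=x_1,\ y_1=0\}.
\end{gathered}
$$
Then $\mathcal H^3(\mathcal Z)=0$.

#### 4.1.3 Orbits which approach a ridge

**Lemma 7.** *There is a constant $K$ such that every orbit has the following properties.*

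*(i) If $x_n\to0$ and $|x_n|\le1$ for $n\ge n_0$, then $x_n$ has constant sign and $|x_n|$ is nonincreasing for $n\ge n_0$.*

*(ii) If $0\le x_{n+1}\le x_n\le1$ for all $n\ge n_0$, then*
$$
x_n\le\frac{x_{n-1}}{1+cY_n},\qquad n>n_0. \tag{4.3}
$$
*If in addition $d:=\operatorname{dist}(v_{n_0},2\pi\mathbb Z)>Kx_{n_0}$, then $z\in W^s(\omega)$ for some $\omega$ with $|\omega-v_{n_0}|\le d/2$.*

*Proof.* (i) By (4.1), $x_{n+1}+x_{n-1}=(2+b_n)x_n$ with $b_n\ge0$. So $|x_n|$ is convex, and it is nonincreasing because it tends to zero. A change of sign $x_{n-1}x_n<0$ would give $|x_{n+1}|>|x_n|$.

(ii) The inequality $x_{n-1}-x_n\ge\mathrm D^2x_n\ge cY_nx_n$ gives (4.3). By symmetry we may assume that $v_{n_0}=d\in(0,\pi]$. As long as $|v_n-d|\le d/2$, the increments of $y_n$ lie in $[d/2,3\pi/2]$. Any $\lceil\pi/d\rceil+2$ consecutive indices then include one with $\operatorname{dist}(y_n,2\pi\mathbb Z)\ge\pi/4$, at which $x_n$ contracts by a fixed factor.

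Since $|v_n-v_{n-1}|\le Cx_n^2$, the total variation of $v_n$ over this period is at most $Cx_{n_0}^2/d$. This is less than $d/2$ if $K$ is large. The period thus never ends, $x_n\to0$, and $v_n$ converges. ∎

**Lemma 8.** *If $(x_n)_{n\ge0}$ is bounded and eventually monotone, then $z\in\mathcal W\cup\mathcal Z$.*

*Proof.* Let $x_\infty$ be the limit of $x_n$.

*Case $x_\infty\notin\pi\mathbb Z$.* By (4.1), $Y_n\to0$ and hence $\mathrm D^2y_n\to0$. The multiple of $2\pi$ nearest to $y_n$ is then eventually affine in $n$, so $y_n\to0$ in a suitable frame. Lemma 7, with $x$ and $y$ exchanged, shows that this convergence is exponential. By (3.1), so is that of $x_n$. Thus $z\in\mathcal Z$.

*Case $x_\infty\in\pi+2\pi\mathbb Z$.* The sequence $|x_n-x_\infty|$ is eventually concave, is nonnegative, and tends to zero. It therefore vanishes eventually, and $z\in\mathcal Z$.

*Case $x_\infty\in2\pi\mathbb Z$.* We may assume that $x_n$ is eventually positive and decreases to $0$. By Lemma 7(ii), either $z\in\mathcal W$, or $|v_n|\le Kx_n$ for all large $n$ in a suitable frame. Assume the latter.

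Suppose that $Y_{n_0}\ge\delta>0$ for arbitrarily large $n_0$. As long as $Y_n\ge\delta/2$, (4.3) bounds the subsequent displacement of $y_n$ by $Cx_{n_0}/\delta$. For large $n_0$, the inequality $Y_n\ge\delta/2$ thus persists, and $z\in\mathcal Z_0$.

It remains to treat $Y_n\to0$. By Lemma 7(i), and unless $z\in\mathcal Z$, we may assume that $x_n$ and $y_n$ are both positive and decrease to $0$. The analytic function $\partial_xU-\partial_yU$ vanishes on the two axes and on the diagonal. Its leading term shows that it equals $-xy(x-y)g(x,y)$ with $g(0,0)>0$. The function $xyg(x,y)$ increases in each variable for small $x,y>0$. So $w_n=x_n-y_n$ eventually satisfies
$$
\mathrm D^2w_n=-b_nw_n,\qquad0<b_{n+1}\le b_n<1.
$$

We conclude by a discrete form of the Sonin–Pólya argument. The equation gives
$$
E_n:=w_nw_{n-1}+\frac{(w_n-w_{n-1})^2}{b_n}=w_{n+1}w_n+\frac{(w_{n+1}-w_n)^2}{b_n}\le E_{n+1},
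$$
and $E_n>0$ unless $w_n=w_{n-1}=0$. The sequence $w_n\to0$ cannot be eventually strictly monotone, since $|w_n|$ would then be positive, concave and decreasing. Hence $(w_n-w_{n-1})(w_{n+1}-w_n)\le0$ for infinitely many $n$. At these indices $|w_n-w_{n-1}|\le b_n|w_n|$, so $E_n\to0$ along them. It follows that $w_n$ vanishes eventually, and $z\in\mathcal Z$. ∎

### 4.2 Proof of Proposition 3

**Existence of a density.** Write $(q',p')=\Phi(q,p)$. The matrix $\partial q'/\partial p$ equals $\Delta t\,\mathrm{Id}$, except for position Verlet, where it equals $\Delta t\,(\mathrm{Id}-\Delta t^2\nabla^2V/4)$. By (2.1) it is uniformly positive definite. On the cover, both $(q,p)\mapsto(q,q')$ and $(q',p')\mapsto(q,q')$ are therefore bi-Lipschitz changes of variables.

After the steps $O$ and $\Phi$, the position thus has a density which is bounded uniformly in the starting point. So the kernel $OP$ has a bounded density. Since $\rho_\gamma=fO$ with $f=(1-\eta)\rho_\gamma\Phi+\eta\rho_\gamma^0$, equation (2.4) shows that $\rho_\gamma\in L^2$. Set $N=1+\|\rho_\gamma\|$.

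**Energy estimate.** Let $D(q,p)=(q,\alpha p+(1-\alpha)c_\gamma(q))$ and $g=\alpha^{-2}f\circ D^{-1}$. Then $\rho_\gamma$ is the convolution in $p$ of $g$ with a Gaussian of variance $\sigma$. For the unitary Fourier transform in $p$, this reads $\widehat g=\mathrm e^{\sigma|\xi|^2/2}\widehat\rho_\gamma$.

The map $\Phi$ preserves volume, so $\|g\|^2=\alpha^{-2}\|f\|^2\le\alpha^{-2}(\|\rho_\gamma\|^2+\eta\|\rho^0_\gamma\|^2)$. Hence, for small $\gamma$,
$$
\int\big(\mathrm e^{\sigma|\xi|^2}-1\big)|\widehat\rho_\gamma|^2\,dq\,d\xi\le C\sigma N^2. \tag{4.4}
$$
This implies $\|\nabla_p\rho_\gamma\|\le CN$ and $\|g-\rho_\gamma\|\le C\sqrt\sigma N$. With $\widetilde\rho_\gamma=\alpha^2\rho_\gamma\circ D$, we obtain
$$
\|\nabla_p\widetilde\rho_\gamma\|\le CN,\qquad\|\rho_\gamma-\widetilde\rho_\gamma\circ\Phi\|\le C\sqrt\sigma N. \tag{4.5}
$$

**Uniform bound.** In the coordinates $(q,q')$, these estimates control the $q'$-gradient of $\rho_\gamma$ and the $q$-gradient of $\widetilde\rho_\gamma\circ\Phi$. For every translation $e\in\mathbb R^4$ in these coordinates, it follows that
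$$
\|\rho_\gamma(\cdot+e)-\rho_\gamma\|\le C(|e|+\sqrt\sigma)N. \tag{4.6}
$$
Compare the probability density $\rho_\gamma$ with its mollification at scale $r$. This gives $\|\rho_\gamma\|\le C(r+\sqrt\sigma)N+Cr^{-2}$, and a small fixed $r$ yields $N\le C$.

Let $\rho_\gamma\rightharpoonup\rho$ along a subsequence. Then $\rho\in H^1$ by (4.6). Also $\widetilde\rho_\gamma\rightharpoonup\rho$, so $\rho=\rho\circ\Phi$ by (4.5).

**The limiting equation.** Let $\varphi$ be a compactly supported first integral, and set $\varphi_\gamma=\varphi\circ D^{-1}$. We have $\int g\varphi_\gamma=\int f\varphi=(1-\eta)\int\rho_\gamma\varphi+\eta\int\rho_\gamma^0\varphi$, that is,
$$
\int(g-\rho_\gamma)\varphi_\gamma+\int\rho_\gamma(\varphi_\gamma-\varphi)+\eta\int(\rho_\gamma-\rho^0_\gamma)\varphi=0.
$$
Divide by $1-\alpha$. In the second term, $(\varphi_\gamma-\varphi)/(1-\alpha)\to(p-c_0)\cdot\nabla_p\varphi$ strongly in $L^2$.

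For the first term, (4.4) and the inequality $(\mathrm e^{s/2}-1)^2\le s(\mathrm e^s-1)/2$ show that
$$
\frac{\mathrm e^{\sigma|\xi|^2/2}-1}{\sigma|\xi|/2}\,\widehat\rho_\gamma
$$
is bounded in $L^2$. It therefore converges weakly to $|\xi|\widehat\rho$. Since $|\xi|\widehat\varphi_\gamma\to|\xi|\widehat\varphi$ strongly and $\sigma/(2-2\alpha)\to\beta^{-1}$, we obtain (2.5). ∎

### 4.3 Proof of Theorems 1 and 2

We use Proposition 4 and Theorem 6, whose proofs below are independent of this section.

Let $\rho\ge0$ be a limit point as in Proposition 3. Fix $j$, and set $w=\rho\mathbf 1_{\mathcal X_j}$. For $\delta>0$, the function $\varphi=w/(w+\delta)$ is a compactly supported first integral. This type of test function is classical in proofs of maximum principles (see Gilbarg & Trudinger, 2001). With $L=\log(1+w/\delta)$, equation (2.5) becomes
$$
\delta\int\Big(\beta^{-1}|\nabla_pL|^2+\varphi\,(p-c_0)\cdot\nabla_pL\Big)+\lambda\int(w-\rho^0)\varphi=0.
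$$
Since $\mathcal X_j$ is bounded, Young's inequality and the Poincaré inequality in $p$ give
$$
\frac{\delta}{C_j}\big\|\log(1+w/\delta)\big\|^2+\lambda\int\frac{w^2}{w+\delta}\le\lambda\int_{\mathcal X_j}\rho^0+C_j\delta, \tag{4.7}
$$
where $C_j$ does not depend on $\delta$, $\lambda$ or $\rho$.

We also note that, as the force is bounded, $K_2\big((q,p),\{|p'|\le R\}\big)\to0$ when $|p|\to\infty$, uniformly in $q$ and $\gamma\le1$. Hence, for every $R$,
$$
\limsup_{\gamma\to0}\,(\rho_\gamma K_2)\big(|p|\le R\big)\le\sup_\rho\int\rho, \tag{4.8}
$$
the supremum being over all weak limit points.

**Theorem 1.** Take $\rho_\gamma=\mu_{\gamma,\Delta t}K_1$. It satisfies (2.4) with $\eta=0$, and $\rho_\gamma K_2=\mu_{\gamma,\Delta t}$. By (4.7) with $\lambda=0$, the norm of $\log(1+w/\delta)$ stays bounded as $\delta\to0$. Thus $w=0$ for every $j$, so $\rho=0$. We conclude with (4.8).

**Theorem 2.** By approximation in total variation, we may assume that the initial law $\nu$ has a density in $L^2$. Set $\rho^0_\gamma=\nu K_1\Phi$. This converges in $L^2$ to a probability density $\rho^0$, because the Ornstein–Uhlenbeck steps converge strongly to the identity. For $t\ge1$, take $\eta=1/n$ and
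$$
\rho_\gamma=\sum_{i\ge0}\eta(1-\eta)^i\,\rho_\gamma^0OP^i.
$$
This satisfies (2.4), and $\lambda=1/t$. The law of the scheme at step $i+2$ is $\rho^0_\gamma OP^iK_2$, and $(1-\eta)^i\ge\mathrm e^{-1}$ for $i<n$. The average in the theorem is thus at most $2/n+\mathrm e\,(\rho_\gamma K_2)(|p|\le R)$.

Letting $\delta\to0$ in (4.7) gives $\int w\le\int_{\mathcal X_j}\rho^0$. Taking $\delta=\lambda$ instead shows that $\{w>t^{-1/2}\}$ has volume at most $C_j/\log^2(1+\sqrt t)$. Since $\|\rho\|$ is bounded independently of $t$, the Cauchy–Schwarz inequality gives $\int w\le C_j/\log(1+\sqrt t)$, with a new constant $C_j$. Therefore
$$
\int\rho\le\sum_{j\ge0}\min\left(\int_{\mathcal X_j}\rho^0,\ \frac{C_j}{\log(1+\sqrt t)}\right).
$$
The right-hand side tends to zero as $t\to\infty$, by dominated convergence. We conclude again with (4.8). ∎

### 4.4 Proof of Proposition 4

Let $\chi=(\Delta t^2,\omega)$ range over a compact rectangle $\Lambda\subset(0,\infty)\times(0,2\pi)$. Constants are uniform in $\chi\in\Lambda$ and in $\zeta$. The *action* of a sequence in $\mathbb R^2$ is $\sum_n\ell(q_n,q_{n+1})$, where
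$$
\ell(q,q')=\tfrac12\big|q'-q-(0,\omega)\big|^2+U(q).
$$
Its Euler–Lagrange equation is (3.1).

**Half-line minimizers.** With $d_n=\operatorname{dist}(x_n,2\pi\mathbb Z)$, we have
$$
\ell(q_n,q_{n+1})+\ell(q_{n+1},q_{n+2})\ge c\,d_n^2. \tag{4.9}
$$
This is clear if $|u_n|\ge d_n/2$ or $|v_n-\omega|\ge\operatorname{dist}(\omega,2\pi\mathbb Z)/2$. Otherwise $d_{n+1}\ge d_n/2$ and $\max(Y_n,Y_{n+1})\ge c$, and (4.1) applies. Along a half-line of finite action, $x_n$ therefore converges to a multiple of $2\pi$, and $v_n\to\omega$.

Let $S^+_\omega(q)$ and $S^-_\omega(q)$ be the least actions of sequences $(q_n)_{n\ge0}$ and $(q_n)_{n\le0}$, respectively, with $q_0=q$. They are attained, by diagonal extraction and Fatou's lemma. Jumping to the nearest ridge shows that $S^\pm_\omega(q)\le C\operatorname{dist}(x,2\pi\mathbb Z)^2$. Moving only the endpoint shows that $S^\pm_\omega$ is Lipschitz in $q$.

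The folding $x\mapsto\operatorname{dist}(x,2\pi\mathbb Z)$ does not increase the action. So for $|x|\le\pi$ there are minimizers with $x_n\to0$, and for $|x-2\pi|\le\pi$ there are minimizers with $x_n\to2\pi$.

The functions $S^\pm$ are $\frac12$-Hölder in $\omega$. Indeed, let $|\omega'-\omega|=\delta\le1$, and take a minimizer for $\omega$. By (4.9), there is an index $|n|\le C/\delta$ with $d_n^2\le C\delta$. Follow the minimizer up to that index, and continue optimally for $\omega'$. By the Cauchy–Schwarz inequality, the additional action is at most $C(\delta\sqrt{|n|}+\delta^2|n|+\delta)\le C\sqrt\delta$.

A relative change of $U$ causes at most the same relative change of the actions. So $S^\pm$ is also Lipschitz in $\Delta t^2$, and continuous in $\zeta$ for the product topology.

**Minimizing crossings.** A *crossing* is a sequence $(q_n)_{n\in\mathbb Z}$ of finite action with $x_n\to0$ at $-\infty$ and $x_n\to2\pi$ at $+\infty$. The least action of a crossing is attained, and equals
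$$
\mathcal A(\chi,\zeta)=\min\big\{S^-_\omega(q)+\ell(q,q')+S^+_\omega(q'):\ 0\le x\le\pi\le x'\le2\pi\big\}.
$$
One inequality follows by joining half-line minimizers. For the other, take an index with $x_n\le\pi\le x_{n+1}$, and fold these two points into $[0,\pi]$ and $[\pi,2\pi]$. Hence $\mathcal A$ is continuous, and uniformly $\frac12$-Hölder in $\chi$.

To a minimizing crossing we associate the vector
$$
s_{ij}=\Delta t^2\varepsilon_{ij}\sum_n\big(X_n^iY_n^j+X_n^jY_n^i\big).
$$
The action is affine in $\zeta$, so $\mathcal A(\chi,\zeta')\le\mathcal A(\chi,\zeta)+s\cdot(\zeta'-\zeta)$ for all $\zeta'$.

*Claim: for almost every $\zeta$ and every $\chi$, these vectors span an affine space of dimension at most four.*

Suppose that the dimension is larger at $(\chi,\zeta)$. Then there is a set $I$ of five indices such that the convex hull of the projections of the vectors onto $\mathbb R^I$ contains a closed ball, with rational center $b$ and rational radius $r>0$. Consequently,
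$$
\mathcal A(\chi,\zeta')\le\mathcal A(\chi,\zeta)+b\cdot(\zeta'-\zeta)-r|\zeta'-\zeta|\quad\text{whenever }\zeta'=\zeta\text{ outside }I. \tag{4.10}
$$
For fixed $(I,b,r,\Lambda)$, the set of $\zeta$ satisfying (4.10) for some $\chi\in\Lambda$ is compact. Freeze the coordinates outside $I$. If $(\chi,\zeta)$ and $(\chi',\zeta')$ both satisfy (4.10), adding the two inequalities gives
$$
2r|\zeta-\zeta'|\le C|\chi-\chi'|^{1/2}.
$$
The slice is thus a $\frac12$-Hölder image of a planar set. It has Hausdorff dimension at most four, and is null in $\mathbb R^5$. Fubini's theorem and a countable union over $(I,b,r,\Lambda)$ prove the claim.

**Countability.** Fix $\zeta$ as in the claim, and any $\chi$. Up to fixed factors, the $s_{ij}$ are the moments of the finite symmetric measure
$$
\sum_nX_nY_n\big(\delta_{(X_n,Y_n)}+\delta_{(Y_n,X_n)}\big)
$$
on $[0,1]^2$, and they determine it. The measures of all minimizing crossings therefore lie in the span of finitely many of them. Hence the points with $U(q_n)>0$ of all minimizing crossings belong to one countable set.

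Each minimizing crossing has at least two such points. Otherwise, since $\nabla U=0$ where $U=0$, the sequence $x_n$ would be affine on both sides of some index, and hence constant. Between two successive such points the orbit is affine, so these points and their indices determine it. There are therefore only countably many minimizing crossings.

**Changing the frequencies.** Choose a minimizing crossing, and indices $m<m'$ with $|x_m|<\pi$ and $|x_{m'}-2\pi|<\pi$. On the open set of finite sequences $(q_m,\dots,q_{m'})$ satisfying these two inequalities, define
$$
F_{\omega^-,\omega^+}=S^-_{\omega^-}(q_m)+\sum_{n=m}^{m'-1}\ell(q_n,q_{n+1})+S^+_{\omega^+}(q_{m'})+(\omega^--\omega)y_m+(\omega-\omega^+)y_{m'}.
$$
The minimum of $F_{\omega,\omega}$ is $\mathcal A$, and each minimizer extends to a minimizing crossing. The set of minimizers is nonempty, countable and relatively closed. By Baire's theorem it has an isolated point, which is a strict local minimum.

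By local uniform convergence, $F_{\omega^-,\omega^+}$ has a local minimum for all $\omega^\pm$ close to $\omega$. Extend it by half-line minimizers for $\omega^-$ and $\omega^+$. Varying one point at a time gives (3.1) at every index; at $m$ and $m'$, the linear terms compensate for the change of frequency. The resulting orbit lies in $W^u(\omega^-)\cap W^s(\omega^+)$. ∎

### 4.5 Proof of Proposition 5

Let $\rho$ be a first integral.

**The trace depends only on the frequency.** This step is a Sobolev version of Hopf's argument. Set $w=\rho\circ\Sigma$. By (S1), the quantity
$$
Q(\delta)=\int_J\int_{\mathbb T}\iint_{[-\delta,\delta]^2}\frac{|w(r,\theta,\omega)-w(r',\theta,\omega)|^2}{|r-r'|^2}\,dr\,dr'\,d\theta\,d\omega
$$
is finite for $\delta\le1$, and so tends to zero with $\delta$. The inner double integral is invariant under rescaling of $r$. Hence (4.2), the invariance of $\rho$ and the distortion bound give $Q(1)\le C\,Q(\sup|g_n|)\to0$.

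Thus $w$ does not depend on $r$. By (4.2) and the ergodicity of irrational rotations, it does not depend on $\theta$ either. We conclude that $\rho=\phi^s(\omega)$ at $\mathcal H^3$-almost every point of $\bigcup_\omega W^s(\omega)$, for some $\phi^s\in L^2_{\rm loc}(\mathbb R\setminus2\pi\mathbb Z)$. We define $\phi^u$ similarly.

**The trace is constant between multiples of $2\pi$.** Let $J$ be a compact interval as in Proposition 4. The set of heteroclinic points is a countable union of sets on which the map $z\mapsto(\omega^-,\omega^+)$ is Lipschitz. This map therefore sends the exceptional set of (S3) to a null subset of the plane. So for almost every $(\omega^-,\omega^+)\in J^2$ there is a point $z\in W^u(\omega^-)\cap W^s(\omega^+)$ at which (S3) holds. We may also assume that $\omega^-$ and $\omega^+$ are Lebesgue points of $\phi^u$ and $\phi^s$.

Let $\bar\rho_r$ be the average of $\rho$ on $B(z,2r)$. For any $C^1$ hypersurface $\Gamma$ through $z$ and small $r$, the rescaled trace and Poincaré inequalities give
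$$
r^{-3}\int_{\Gamma\cap B(z,r)}|\rho-\bar\rho_r|^2\,d\mathcal H^3\le Cr^{-2}\int_{B(z,2r)}|\nabla\rho|^2\longrightarrow0.
$$
Take for $\Gamma$ a piece of the stable hypersurface, on which $\omega$ is a coordinate. This gives $\bar\rho_r\to\phi^s(\omega^+)$. The unstable hypersurface gives $\bar\rho_r\to\phi^u(\omega^-)$.

Hence $\phi^u(\omega^-)=\phi^s(\omega^+)$ almost everywhere in $J^2$, and $\phi^s$ is constant on $J$. It is therefore constant on $(0,2\pi)$. By changes of frame, $\phi^s$ equals a constant $\phi_j$ on each interval $(2\pi j,2\pi(j+1))$.

**Adjacent constants agree.** It suffices to show that $\phi_{-1}=\phi_0$. Normal hyperbolicity fails at $\omega=0$, so we argue directly.

Near the fixed point $(0,\pi)$, the local surface $\mathcal Z_0$ is a graph over $q_0$. Indeed, its tangent plane is spanned by the stable eigenvector and the direction of the line of fixed points. Fix a small $\delta>0$ and a point $q_0$ with $0<x_0<\delta$ and $|y_0-\pi|<\delta$. There is thus an orbit $(q^*_n)$ in $\mathcal Z_0$ which starts at $q_0$ and satisfies $|y_n^*-\pi|\le1/2$ and $|x_n^*|\le1$ for $n\ge0$. Let $\kappa<1$ be the contraction factor given by (4.3) for $|y-\pi|\le1$. By Lemma 7, $0\le x_n^*\le\delta\kappa^n$, and hence $|v_n^*|\le C\kappa^n$.

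*Claim: for every small $r\ne0$ there is $x_1$ with $|x_1-x_1^*|\le|r|$ such that $(q_0,(x_1,y_1^*+r))\in W^s(\omega)$, where $\omega/r\in[1/4,9/4]$.*

Set $y_1=y_1^*+r$ and vary $x_1\in\mathbb R$. The condition $0\le x_{n+1}\le x_n$ may first fail in one of two ways.

- If $x_{n+1}<0$, then by convexity all the previous increments are strictly negative.
- If $x_{n+1}>x_n$, then all the previous $x_j$ are strictly positive, since a first zero is followed by a negative value.

The two types of failure thus define disjoint, nonempty open sets of values of $x_1$. For some $x_1$ there is no failure, and we consider that orbit.

Let $N$ be the largest integer not exceeding $1/(8|r|)$ such that $|y_n-\pi|\le1$ for all $n\le N$. Then $x_n\le\delta\kappa^n$ for $n\le N$. The differences $(\tilde x_n,\tilde y_n)=q_n-q_n^*$ vanish at $n=0$. For $1\le n\le N$ they satisfy
$$
\mathrm D^2\tilde x_n=b_n\tilde x_n+O\big(\delta\kappa^n|\tilde y_n|\big),\qquad\mathrm D^2\tilde y_n=O\big(\delta\kappa^n(|\tilde x_n|+|\tilde y_n|)\big),
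$$
with $b_n\ge c$.

Put $E=\max_{n\le N}|\tilde x_n|$ and $R=\max_{n\le N}|\tilde y_{n+1}-\tilde y_n|$, so that $|\tilde y_n|\le nR$ for $n\le N+1$. The maximum principle for the first equation, and summation of the second, give
$$
E\le\delta\kappa^N+C\delta R,\qquad|\tilde y_{n+1}-\tilde y_n-r|\le C\delta(E+R)\quad(n\le N).
$$
For small $\delta$ it follows that $R\le2|r|+\delta\kappa^N$. Then $|\tilde y_{N+1}|\le\frac14+2|r|+C\delta<\frac12$, so $|y_{N+1}-\pi|\le1$. By maximality $N=\lfloor1/(8|r|)\rfloor$, and therefore $\kappa^N=o(|r|)$. We obtain $E\le|r|$, $|v_N-r|\le|r|/2$ and $x_N=o(|r|)$. Lemma 7(ii) proves the claim.

For almost every $q_0$, the function $\rho(q_0,\cdot)$ belongs to $H^1(\mathbb R^2)$. Let $\square_r$ be the square of side $2r$ centered at $q_1^*$. By the claim and (S2), this function takes the value $\phi_0$ on almost every horizontal segment in the upper half of $\square_r$. It takes the value $\phi_{-1}$ on almost every such segment in the lower half. Integration along the segments and the Poincaré inequality on the square yield
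$$
|\phi_0-\phi_{-1}|^2\le C\int_{\square_r}|\nabla_{q_1}\rho(q_0,q_1)|^2\,dq_1\longrightarrow0\qquad(r\to0).
$$

**Conclusion.** All the $\phi_j$ are equal. Changes of frame carry a fixed compact piece of stable hypersurface to infinity. Since $\rho\in H^1(\mathcal E)$, the trace inequality gives $\phi_j\to0$, so $\phi^s=0$. Applying this to the compositions of $\rho$ with the symmetries gives the result on all of $\mathcal W$. ∎

### 4.6 Proof of Theorem 6

The force $\partial_xU$ vanishes for $x\in\pi\mathbb Z$, so (2.1) gives $|\partial_xU|<2\pi$. The integers $m_n=\lfloor u_n/2\pi\rfloor$ therefore change by at most one at each step. The *itinerary* of $z$ is the finite or infinite word obtained from $(m_n)_{n\ge0}$ by merging consecutive equal letters.

**Lemma 9.** *The itinerary is constant along any continuous path $z(s)$, $s\in[0,1]$, which avoids $\mathcal W\cup\mathcal Z$ and on which $u_0\notin2\pi\mathbb Z$.*

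*Proof.* Suppose that $u_n=2\pi l$ at some point of the path. Then $\sin x_n=\sin x_{n+1}$. Since the point is not in $\mathcal Z$, the forces $\partial_xU(q_n)$ and $\partial_xU(q_{n+1})$ are nonzero and have the same sign. Hence $\{m_{n-1},m_{n+1}\}=\{l-1,l\}$, and these two letters are locally constant, while $m_n$ stays in $\{l-1,l\}$. It follows that the merged form of $(m_0,\dots,m_N)$ is locally constant wherever $u_N\notin2\pi\mathbb Z$.

The first letter is constant along the path. Assume inductively that the first $j$ letters exist and are constant. The set $\mathcal O$ of parameters for which a further letter exists is open, and that letter is locally constant on $\mathcal O$. It suffices to show that no component of $\mathcal O$ has an endpoint $s_0\notin\mathcal O$.

Suppose that one does. We treat the case where the new letter is smaller than the preceding one, the other case being symmetric. After a change of frame, the $j$th letter is $0$ and the new letter is $-1$. Let $\tau(s)$ be the index at which the new letter begins, so that $u_{\tau-1}\ge0>u_\tau$. By (4.1), $\sin x_\tau<0$.

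The turning point $x_{\tau(s)}(s)$ is continuous in $s$. Indeed, $\tau$ is locally constant unless $u_{\tau-1}=0$, and in that case it can only change to $\tau-1$, while $x_{\tau-1}=x_\tau$. On the whole component, the turning point thus stays in a single interval $(2\pi i-\pi,2\pi i)$.

At $s_0$ the itinerary ends with the $j$th letter, so $0<u_n(s_0)<2\pi$ for all large $n$. Fix such an $n$. For $s$ in the component and close to $s_0$, we have $\tau(s)>n$ and $x_n(s)\le x_{\tau(s)}(s)<2\pi i$. The sequence $x_n(s_0)$ is therefore eventually increasing and bounded. Lemma 8 gives $z(s_0)\in\mathcal W\cup\mathcal Z$, a contradiction. ∎

The lemma also applies to $m_n'=\lfloor v_n/2\pi\rfloor$. Let $\iota(z)$ be the pair of itineraries, and set
$$
M(z)=\limsup_{n\to+\infty}\max\big(|m_n|,|m'_n|\big)\in\mathbb N\cup\{\infty\}.
$$
The function $M$ is invariant and is determined by $\iota$. It is constant along every path avoiding $\mathcal W\cup\mathcal Z$. Indeed, near a point where $u_0\in2\pi\mathbb Z$ we have $u_1\notin2\pi\mathbb Z$, and Lemma 9 applies to the image of the path under $T$. The same holds for $v_0$.

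**Cutting a first integral.** Let $\rho$ be a first integral. By Proposition 5 and (S2), on almost every coordinate line $\rho$ is locally absolutely continuous and vanishes at every point of $\mathcal W\cup\mathcal Z$. So $M$ is constant on each interval of the line on which $\rho\ne0$. Replacing $\rho$ by zero on any collection of these maximal intervals preserves absolute continuity. By (S2),
$$
\rho\mathbf 1_{\{M=j\}}\in H^1(\mathcal E),\qquad\nabla\big(\rho\mathbf 1_{\{M=j\}}\big)=\mathbf 1_{\{M=j\}}\nabla\rho. \tag{4.11}
$$
The same argument applies to $\rho\mathbf 1_{\{\iota\in S\}}$, for any Borel set $S$ of pairs of words, in any ball $B$ on which $u_0,v_0\notin2\pi\mathbb Z$.

**Only countably many itineraries occur.** We show that the image under $\iota$ of the finite measure $\rho^4\mathbf 1_B\,dz$ is purely atomic. Suppose that its nonatomic part has mass $b>0$. For any $N$, there are then disjoint sets $S_1,\dots,S_N$, each of mass $b/N$. The Sobolev embedding $H^1(B)\subset L^4(B)$ gives
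$$
\sqrt{bN}=\sum_{i=1}^N\big\|\rho\mathbf 1_{\{\iota\in S_i\}}\big\|^2_{L^4(B)}\le C\sum_{i=1}^N\big\|\rho\mathbf 1_{\{\iota\in S_i\}}\big\|_{H^1(B)}^2\le C\|\rho\|^2_{H^1(B)},
$$
which is impossible for large $N$. Countably many such balls cover $\mathcal E$ up to a null set. Thus $\iota$ takes countably many values on $\{\rho\ne0\}$, outside a null set.

**Recurrence.** The measure $\rho^2\,dz$ is finite and invariant. By the Poincaré recurrence theorem, almost every $z\in\{\rho\ne0\}$ satisfies $\iota(T^nz)=\iota(z)$ for infinitely many $n\ge0$. Each of its two itineraries is then a single letter or a periodic word, so
$$
\max\big(|m_0|,|m_0'|\big)\le M(z)<\infty.
$$
By invariance of the measure, the same bound holds almost everywhere at all times $n\in\mathbb Z$. Define
$$
\mathcal X_j=\Big\{z:\ M(z)=j,\ \sup_{n\in\mathbb Z}\max\big(|m_n|,|m'_n|\big)\le j\Big\}.
$$
These sets are disjoint, bounded, invariant and independent of $\rho$. They cover $\{\rho\ne0\}$ up to a null set, and $\rho\mathbf 1_{\mathcal X_j}=\rho\mathbf 1_{\{M=j\}}$ almost everywhere. Together with (4.11), this proves the theorem. ∎
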